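# ESTIMATING THE MIXING DENSITY OF A POWER SERIES MIXTURE AT AND NEAR THE ENDPOINT

Claude

*Autonomous unpublished manuscript*

Loh (1992) showed that a Lipschitz mixing density of a power series mixture on $[0,\alpha]$ cannot be estimated at a polynomial rate at an interior point. We determine how far this bound extends, for densities satisfying a Hölder condition of order at most one. It persists at the endpoint $\alpha$ if and only if the terms of the power series at $\alpha$ have finite moments of all orders. If the partial sums of these terms satisfy a doubling condition, as they do whenever the series converges at $\alpha$, the minimax risk at $\alpha$ is given up to constants by an extremal problem for finite Blaschke products. We identify all the rates that occur under this condition. They range from the rate for direct observations to arbitrarily slow ones. When the terms behave like a power of the index, as for negative binomial and logarithmic series mixtures on $[0,1]$, we also find the optimal rate uniformly in a neighborhood of $\alpha$.

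*AMS subject classifications.* Primary 62G07; Secondary 62C20, 30J10.

*Key words and phrases.* Blaschke product, endpoint, minimax risk, mixing density, power series distribution.

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are independent copies of a random variable $X$ with

$$P_G(X=j)=\int_0^\alpha x^j\phi(x)\psi(j)\,dG(x),\qquad j=0,1,2,\dots. \tag{1}$$

Here $\alpha$ and the coefficients $\psi(j)>0$ are known, $1/\phi(x)=\sum_j\psi(j)x^j$ is finite for $0\le x<\alpha$, and $0^0=1$.

Fix $0<\delta<\alpha$, $M>0$ and $0<\beta\le1$. For $a\in[\alpha-\delta,\alpha]$, let $\mathcal G(a)$ consist of the probability distributions $G$ on $[0,\alpha]$ whose restriction to $[\alpha-\delta,\alpha]$ has a density $g$ with

$$|g(x)-g(a)|\le M|x-a|^\beta,\qquad \alpha-\delta\le x\le\alpha. \tag{2}$$

For $\beta=1$ this is the local class of Loh (1992), with a neighborhood that reaches the endpoint. The minimax risk is

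$$R_n(a)=\inf_{\hat T_n}\sup_{G\in\mathcal G(a)}E_G[\hat T_n-g(a)]^2 .$$

Loh's Theorems 4 and 5 exclude polynomial rates, at an interior point and in integrated risk respectively. Both assume that series of the form $\sum_j j^m\gamma^j\psi(j)$ converge. This is automatic for $\gamma<\alpha$, and for $\gamma=\alpha$ it reads

$$\sum_{j\ge1}j^m\psi_j<\infty\quad\text{for all } m\ge1,\qquad\text{where }\psi_j=\psi(j)\alpha^j. \tag{3}$$

Two of Loh's three examples violate (3). We shall prove that (3) is necessary and sufficient for the conclusion of Loh's pointwise theorem to hold at $a=\alpha$.

To describe the rate itself, let $\Psi(y)=\sum_{0\le j\le y}\psi_j$ and assume that, for some constant $D$,

$$\Psi(2y)\le D\,\Psi(y),\qquad y>0. \tag{4}$$

This holds whenever $\sum_j\psi_j<\infty$, however irregular the coefficients are. It also holds in all the examples below. For a finite, possibly empty, list $\Lambda$ of real numbers $\lambda\ge1$, with repetitions allowed, put

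$$|\Lambda|=\sum_{\lambda\in\Lambda}\lambda,\qquad B_\Lambda(z)=\prod_{\lambda\in\Lambda}\frac{z-\lambda}{z+\lambda}.$$

Define

$$w_j=\frac{\psi_j}{j\Psi(j)},\qquad Q(s)=\inf_{|\Lambda|\le s}\ \sum_{j\ge1}w_jB_\Lambda(j)^2, \tag{5}$$

$$\rho_n=\min\Big\{1,\ \inf_{s\ge1}\Big[s^{-2\beta}+\frac1{nQ(s)}\Big]\Big\}. \tag{6}$$

Our main result is that, under (4),

$$R_n(\alpha)\asymp\rho_n .$$

The symbol $\asymp$ means that the ratio lies between two positive constants. Here these constants depend on $\psi$ only through $D$. The following examples, stated for $\beta=1$, are consequences.

EXAMPLE 1 (Poisson mixture). If $\psi(j)=1/j!$, then $R_n(\alpha)\asymp(\log\log n/\log n)^4$.

EXAMPLE 2 (Negative binomial mixture). If $\psi(j)=\binom{j+\nu-1}{j}$ and $\alpha=1$, then $R_n(1)\asymp n^{-2/3}$. This is also the rate for a sample drawn directly from $G$.

EXAMPLE 3 (Logarithmic series mixture). If $\psi(j)=1/(j+1)$ and $\alpha=1$, then $R_n(1)\asymp(\log n/n)^{2/3}$. In this example and the previous one, any $\alpha<1$ gives $R_n(\alpha)\asymp(\log n)^{-4}$ instead.

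EXAMPLE 4 (Borel mixture). If $\psi(j)=(j+1)^j/(j+1)!$ and $\alpha=1/e$, then $\psi_j\asymp j^{-3/2}$ and $R_n(\alpha)\asymp n^{-4/7}$.

Later work on Loh's problem has concentrated on interior points and on global losses. Zhang (1995) found the optimal pointwise rate, $(\log n)^{-2\beta}$ in our notation, for coefficients that decay at most geometrically. Global results are due to Loh and Zhang (1996), (1997), Hengartner (1997) and Roueff and Rydén (2005). They include the optimal rate $(\log\log n/\log n)^{2\beta}$ for Poisson mixtures. Lee and Kennedy (2026) treat binomial mixtures at a fixed interior point. We know of no earlier determination of the rate at $\alpha$ in model (1).

The closest precedent is Belomestny and Goldenshluger (2020). They showed that, in scale mixtures, estimation at the origin is governed by the local behavior of the error density and can be much easier than estimation elsewhere. A geometric mixture near $x=1$ resembles a scale mixture of exponentials, so the rate in Example 2 is to be expected. Formula (6) covers such cases, the logarithmic cases and irregular coefficients together. Its main ingredient is Proposition 1, which bounds the signal of every admissible perturbation from below, cell by cell, by a single Blaschke product.

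Several tools are borrowed. The passage from a modulus of continuity to a linear estimator follows Donoho and Liu (1991). Blaschke products govern rates of Müntz approximation in Newman (1974). Our least favorable perturbations are built from Müntz–Legendre functions [see Borwein, Erdélyi and Zhang (1994)], and the role of $|\Lambda|$ goes back to the derivative bound of Newman (1976).

Section 2 constructs an estimator that attains $\rho_n$. Section 3 proves the matching lower bound and the characterization by (3). Section 4 identifies the possible rates, evaluates them for regular coefficients, and describes the transition from the endpoint to the interior. The proofs of the lemmas are in the Appendix.

## 2 A linear estimator

A change of scale replaces $\psi(j)$ by $\psi_j$ and $\alpha$ by $1$. We therefore take $\alpha=1$ in all lemmas, constructions and proofs. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\alpha,\delta,M,\beta$ and $D$, and they may change from line to line.

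With $d=\log_2D$, condition (4) gives

$$\Psi(y')\le D\max(1,y'/y)^d\,\Psi(y),\qquad y,y'>0. \tag{7}$$

We often write $x=e^{-t}$. Put $t_0=-\log(1-\delta)$ and

$$Z(t)=\sum_{j\ge0}\psi_je^{-jt}=\frac1{\phi(e^{-t})},\qquad F_0(z)=\int_0^\infty\frac{e^{-zt}}{Z(t)}\,dt,\qquad W(y)=\sum_{j>y}w_j .$$

Let $p_j=\psi_jF_0(j+1)$, which is the probability (1) when $G$ is uniform on $[0,1]$.

**Lemma 1** *Assume (4). For $t,y>0$ and $0\le b\le1$,*

$$e^{-1}\Psi(1/t)\le Z(t)\le C\Psi(1/t),\qquad \frac1{Z(t)}\le\frac{C(1+yt)^d}{\Psi(y)}, \tag{8}$$

$$\int_0^\infty\frac{t^be^{-yt}}{Z(t)}\,dt+\sup_{t\ge t_0}\frac{e^{-yt}}{Z(t)}\le\frac{C}{y^{1+b}\Psi(y)},\qquad F_0(y)\ge\frac c{y\Psi(y)}. \tag{9}$$

*Moreover, for $j\ge1$ and $G\in\mathcal G(a)$,*

$$W(y)\le 2D/y,\qquad cw_j\le p_j\le Cw_j,\qquad g(a)\le C,\qquad P_G(X=j)\le Cw_j. \tag{10}$$

In particular $W(0)=W(1/2)<\infty$. The next lemma shows that $0<Q(s)<\infty$.

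**Lemma 2** *Assume (4). For $s\ge1$ and every integer $J\ge\sqrt{2s}$,*

$$e^{-4}W(2s)\le Q(s)\le W(\sqrt s), \tag{11}$$

$$Q(s)\le\sum_{j\ge1}w_je^{-2s/j}\le D/s, \tag{12}$$

$$Q(s)\ge e^{-26s/J}\min_{J\le j\le2J}w_j. \tag{13}$$

**Lemma 3** *Let $H$ be analytic on the disc $|z-1|<1$, with $|H|\le1$ and $|H(1)|\ge e^{-L}$. There is a finite or countable list of numbers $\ell_i\in(0,1)$ such that $\sum_i\ell_i\le L$ and*

$$|H(x)|\ge e^{-2L/x}\prod_i\frac{|x-\ell_i|}{x+\ell_i},\qquad0<x\le1 .$$

For a finite signed measure $\mu$ on $[0,1)$, write

$$\Delta_j(\mu)=\psi_j\int x^j\phi(x)\,d\mu(x).$$

Let $\mu_0$ be Lebesgue measure on $[1-\delta,1)$. For $\sigma\ge1$, let $\mathcal S(\sigma)$ be the set of signed measures that have total variation at most $\sigma^\beta$ on $[0,1-\delta)$, and have on $[1-\delta,1)$ a density bounded in absolute value by $\frac12+[\sigma(1-x)]^\beta$. This set is convex and symmetric.

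**Proposition 1** *Assume (4). There are constants $c$ and $C_0$ with the following property. For every $\sigma\ge1$ and $\mu\in\mu_0+\mathcal S(\sigma)$, some list $\Lambda$ with $|\Lambda|\le C_0\sigma$ satisfies*

$$|\Delta_j(\mu)|\ge c\,w_j|B_\Lambda(j)|\qquad\text{for all }j\ge1. \tag{14}$$

PROOF. The function $F(z)=\int_{(0,1)}x^z\phi(x)\,d\mu(x)$ is analytic for $y=\operatorname{Re}z>0$, and

$$\Delta_j(\mu)/w_j=j\Psi(j)F(j),\qquad j\ge1.$$

In the variable $t$, the density of $\mu$ on $(0,t_0]$ differs from $1$ by at most $\frac12+2(\sigma t)^\beta$. For $t>t_0$ we have $1\le(t/t_0)^\beta$. Hence (9) gives

$$|F(z)-F_0(z)|\le\tfrac12F_0(y)+\frac{C(\sigma/y)^\beta}{y\Psi(y)}.$$

Let $\tau=A\sigma$, where $A\ge1$ is a sufficiently large constant. Using (9) again,

$$|F(z)|\le C\,\frac{1+(\sigma/y)^\beta}{y\Psi(y)},\qquad\text{and}\qquad F(y)\ge\frac c{y\Psi(y)}\quad\text{for real }y\ge\tau. \tag{15}$$

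Since $|B_\Lambda(j)|\le1$, the second bound proves (14) for $j\ge\tau$, whatever $\Lambda$ may be.

For the remaining $j$, let $k=\lceil d\rceil+2$ and

$$H(z)=\tau\Psi(\tau)\,z^{2k}F(\tau z),\qquad|z-1|<1 .$$

On this disc, $\xi=\operatorname{Re}z$ lies in $(0,2)$ and $|z|^2<2\xi$. By (7) and (15), $\tau\Psi(\tau)|F(\tau z)|\le C\xi^{-d-2}$. Thus $|H|\le C$, while $H(1)\ge c$.

Apply Lemma 3 to $H/C$, with a constant $L\ge1$, and put $\lambda_i=\tau\ell_i$. Then $\sum_i\lambda_i\le L\tau$. For $1\le j\le\tau$ and $x=j/\tau$, inequality (7) yields

$$\frac{|\Delta_j(\mu)|}{w_j}\ge D^{-1}x^{1+d-2k}|H(x)|\ge c\,e^{-2L\tau/j}\prod_i\frac{|j-\lambda_i|}{j+\lambda_i}. \tag{16}$$

Let $\Lambda$ consist of the $\lambda_i$ that are at least $1$, together with $\lceil2L\tau\rceil$ copies of $1$. Then $|\Lambda|\le4L\tau$. Also $B_\Lambda(1)=0$, which settles $j=1$.

For $j\ge2$ put $q=(j-1)/(j+1)$, so that $e^{-2/j}\ge q$. By concavity of $\log[(j-\lambda)/(j+\lambda)]$ in $\lambda$, we have $(j-\lambda)/(j+\lambda)\ge q^\lambda$ for $0\le\lambda\le1$. The exponential in (16) and the factors with $\lambda_i<1$ therefore have product at least $q^{2L\tau}$. This proves (14). □

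We now construct the estimator. Consider the Hilbert space of real sequences with inner product $\langle u,v\rangle=\sum_{j\ge1}w_ju_jv_j$, and put $v(\mu)=(\Delta_j(\mu)/w_j)_{j\ge1}$. For $\mu\in\mu_0+\mathcal S(\sigma)$ this sequence is bounded, by (15), so it belongs to the space.

Let $v^*$ be the element of least norm in the closure of the convex set $v(\mu_0+\mathcal S(\sigma))$. Proposition 1 gives

$$\|v^*\|^2\ge c\,Q(C_0\sigma)>0 .$$

The minimum property implies $\langle v^*,v(\mu_0)\pm v(\mu)\rangle\ge\|v^*\|^2$ for all $\mu\in\mathcal S(\sigma)$. Consequently $K_\sigma=v^*/\langle v^*,v(\mu_0)\rangle$ satisfies

$$\langle K_\sigma,v(\mu_0)\rangle=1,\qquad\sup_{\mu\in\mathcal S(\sigma)}|\langle K_\sigma,v(\mu)\rangle|\le1,\qquad\|K_\sigma\|^2\le\frac C{Q(C_0\sigma)}. \tag{17}$$

We set $K_\sigma(0)=0$.

**Theorem 1** *Assume (4). For each $n\ge1$ there is an estimator of the form $\hat g_n=n^{-1}\sum_{i=1}^nK(X_i)$ such that, for all $a\in[\alpha-\delta,\alpha]$,*

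$$\sup_{G\in\mathcal G(a)}E_G[\hat g_n-g(a)]^2\le C\,[\rho_n+(\alpha-a)^{2\beta}].$$

PROOF. First take $K=K_\sigma$, and let $b=(M+1)\sigma^{-\beta}+2M(1-a)^\beta$. If $G\in\mathcal G(a)$, then (2) shows that $[G-g(a)\mu_0]/b\in\mathcal S(\sigma)$. Since $E_GK(X)=\langle K,v(G)\rangle$, it follows from (17) that the absolute bias is at most $b$. By (10), $E_GK(X)^2\le C\|K\|^2$. The risk is therefore at most

$$C\Big[\sigma^{-2\beta}+(1-a)^{2\beta}+\frac1{nQ(C_0\sigma)}\Big].$$

If $\rho_n<1$, choose $s\ge1$ for which the bracket in (6) is at most $2\rho_n$. When $s\ge C_0$, the choice $\sigma=s/C_0$ proves the theorem. In the remaining cases $\rho_n\ge c$, and $K=0$ suffices because $g(a)\le C$. □

## 3 Lower Bounds

We use the following form of Le Cam's two-point bound. For a function $u$, the notation $\Delta_j(u)$ refers to the measure $u(x)\,dx$.

**Lemma 4** *Assume (4), and let $s\ge1$ and $V>0$. Let $u$ be measurable on $(0,1]$, with $|u|\le A$, $u(a)\ge\frac12$, and $|u(x)-u(a)|\le As|x-a|$ on $[1-\delta,1]$. If $\sum_{j\ge1}\Delta_j(u)^2/w_j\le V$, then*

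$$R_n(a)\ge c\min\{s^{-2\beta},\,1/(nV)\},$$

*where $c$ may also depend on $A$.*

**Lemma 5** *Let $b_1,\dots,b_k>0$ with $\sum_ib_i\le2$. Let $f$ be the real exponential polynomial whose Laplace transform is*

$$\frac1{z+1}\prod_{i=1}^k\frac{z-b_i}{z+b_i}.$$

*Then $f(0)=1$, and $|f|+|f'|$ is bounded on $[0,\infty)$ by an absolute constant.*

The natural perturbation is $f(st)Z(t)$, because $Z$ cancels the factor $\phi$ in (1). However, $Z$ may be unbounded, or may fail to be Hölder, at $t=0$. We truncate its series and show that the cost of doing so is at most of order $Q(s)$.

**Theorem 2** *Assume (4). For all $n\ge1$ and all $a\in[\alpha-\delta,\alpha]$ with $(\alpha-a)^{2\beta}\le c\rho_n$,*

$$c\rho_n\le R_n(a)\le C\rho_n .$$

*In particular $R_n(\alpha)\asymp\rho_n$, with constants that depend on $\psi$ only through $D$.*

PROOF. The upper bound is Theorem 1. For the lower bound, define $s\ge1$ by $s^{-2\beta}=\rho_n/2$. Then (6) implies $1/[nQ(s)]\ge\rho_n/2$.

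Choose $\Lambda=(\lambda_i)$ with $|\Lambda|\le s$ and $\sum_jw_jB_\Lambda(j)^2\le2Q(s)$. The numbers $b_i=(\lambda_i+1)/s$ have sum at most $2$. Let $f$ be as in Lemma 5, so that

$$\Big|\int_0^\infty e^{-(j+1)t}f(st)\,dt\Big|=\frac1{j+1+s}\prod_i\frac{|j-\lambda_i|}{j+\lambda_i+2}\le\frac{|B_\Lambda(j)|}{j}. \tag{18}$$

Define

$$Z_s(t)=\sum_{j\le2s}\psi_je^{-jt},\qquad u(e^{-t})=f(st)\,\frac{Z_s(t)}{\Psi(2s)}.$$

We have $0<Z_s\le Z_s(0)=\Psi(2s)$ and $|Z_s'|\le2s\Psi(2s)$. Hence $|u|\le C$, $u(1)=1$, and $u$ has Lipschitz constant at most $Cs$ on $[1-\delta,1]$. In particular $u(a)\ge\frac12$ if the constant in the hypothesis on $a$ is small enough.

By Lemma 4, it remains to prove

$$\sum_{j\ge1}\Delta_j(u)^2/w_j\le CQ(s). \tag{19}$$

Since $|\Delta_j(u)|\le Cp_j\le Cw_j$, the terms with $j>2s$ contribute at most $CW(2s)$.

For the other terms put $T(t)=1-Z_s(t)/Z(t)$. This is the conditional probability of $X>2s$ given $x=e^{-t}$, so

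$$\int_0^\infty e^{-t}T(t)\,dt=\sum_{j>2s}p_j\le CW(2s).$$

Now

$$\Delta_j(u)=\frac{\psi_j}{\Psi(2s)}\int_0^\infty e^{-(j+1)t}f(st)[1-T(t)]\,dt .$$

For $1\le j\le2s$, (18) therefore gives

$$|\Delta_j(u)|\le w_j|B_\Lambda(j)|+CW(2s)\frac{\psi_j}{\Psi(2s)}.$$

It follows that

$$\sum_{1\le j\le2s}\frac{\Delta_j(u)^2}{w_j}\le4Q(s)+CW(2s)^2\sum_{1\le j\le2s}\frac{j\Psi(j)\psi_j}{\Psi(2s)^2}\le4Q(s)+CsW(2s)^2 .$$

Finally, $sW(2s)\le D$ by (10), and $W(2s)\le e^4Q(s)$ by (11). This proves (19). □

The next theorem does not assume (4). From here on, constants may depend on $\psi$.

**Theorem 3** *For every family (1), the following are equivalent.*

*(i) Condition (3) holds.*

*(ii) $n^rR_n(\alpha)\to\infty$ for every $r>0$.*

PROOF. Suppose that (3) holds. Then (4) holds and $W(y)=O(y^{-m})$ for every $m$. By (11), $Q(s)=O(s^{-m})$ for every $m$. Thus $\rho_n\ge c_mn^{-2\beta/(2\beta+m)}$ with $c_m>0$, and Theorem 2 gives (ii).

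Now suppose that (3) fails. We find a polynomial upper bound along a subsequence.

CASE I. Condition (4) holds. For some $m$ we have $\psi_j\ge j^{-m-2}$ infinitely often, while $\Psi(j)\le Cj^d$. For such $j\ge3$, (11) gives $Q(j/3)\ge e^{-4}w_j\ge cj^{-q}$, where $q=m+d+3$. Theorem 1 with $n=\lceil j^{q+2}\rceil$ yields $R_n(1)\le Cn^{-2\beta/(q+2)}$.

CASE II. Condition (4) fails for every $D$. Let $P_t$ be the law of $X$ given $x=e^{-t}$, and let $j(t)$ be an integer median of $P_t$. We claim that

$$j(t/2)-j(t)\ge t^{-1/2} \tag{20}$$

for arbitrarily small $t$. Otherwise $j(2^{-k})\le C2^{k/2}\le2^{k-1}$ for large $k$. Then

$$\Psi(2^k)\le eZ(2^{-k})\le2e\Psi(j(2^{-k}))\le2e\Psi(2^{k-1}),$$

which implies (4), a contradiction.

Take a small $t$ satisfying (20). Put $\eta=t^{1/4}$, $J=j(t/2)$ and $\pi(e^{-v})=P_v(X\ge J)$. By the monotone likelihood ratio property, $\pi(e^{-v})\ge\frac12$ for $v\le t/2$. Hence

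$$I=\int_{1-\delta}^1\pi(x)\,dx\ge\eta^4/8 .$$

For $v\ge t$,

$$\pi(e^{-v})\le\frac{P_v(X\ge J)}{P_v(X\le j(t))}\le e^{-[J-j(t)](v-t)}\frac{P_t(X\ge J)}{P_t(X\le j(t))}\le2e^{-(v-t)/\sqrt t}.$$

Thus $\pi(x)\le2e^{-1/(2\eta)}$ for $x\le1-\eta$.

The estimator $(nI)^{-1}\#\{i:X_i\ge J\}$ has absolute bias at most $M\eta^\beta+2(M+1)I^{-1}e^{-1/(2\eta)}$, and variance at most $1/(nI^2)$. With $n=\lceil\eta^{-10}\rceil$ we obtain $R_n(1)\le Cn^{-\beta/5}$. □

## 4 Rates of convergence

We first describe all the rates that can occur under (4).

**Theorem 4** *A positive sequence is of the same order as $R_n(\alpha)$, for some family satisfying (4), if and only if it is of the same order as a positive sequence $r_n$ such that*

$$r_n\text{ is nonincreasing},\quad r_n\to0,\quad nr_n\text{ is nondecreasing},\quad\inf_n n^{2\beta/(2\beta+1)}r_n>0. \tag{21}$$

PROOF. The sequence $\rho_n$ has the first three properties by (6) and the positivity of $Q$. It has the fourth by (12). Necessity therefore follows from Theorem 2.

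Conversely, let $r_n$ satisfy (21), normalized so that $r_1=1$. Constants may now depend on this sequence. For $k\ge0$ put

$$n_k=\min\{n:r_n\le4^{-\beta k}\},\qquad T_k=1/(n_kr_{n_k}).$$

By (21), $T_k$ is nonincreasing and $T_k\le Cr_{n_k}^{1/(2\beta)}\le C2^{-k}$. Define

$$w_j=\varepsilon\Big[2^{-j}T_{2j}+\sum_{k\ge0}(T_k-T_{k+1})\mathbf 1\{j=2^k\}\Big],\qquad j\ge1.$$

Each interval $(y,2y]$ contains at most one power of two. We may therefore fix $\varepsilon>0$ so that $\sum_{y<j\le2y}jw_j\le\frac12$ for all $y>0$. Set

$$\psi_0=\Psi(0)=1,\qquad\Psi(j)=\frac{\Psi(j-1)}{1-jw_j},\qquad\psi_j=\Psi(j)-\Psi(j-1)>0 .$$

Then (4) holds with $D=2$, so the power series converges on $[0,1)$. The weights (5) of this family are the prescribed $w_j$.

Let $k\ge2$. By (11), $Q(2^{k-2})\ge e^{-4}\varepsilon T_k$. In the other direction, let $\Lambda$ consist of the powers $1,2,4,\dots,2^{k-1}$ together with all positive integers up to $2^{k/2}$. Then $|\Lambda|\le2^{k+1}$, and

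$$Q(2^{k+1})\le\varepsilon\Big[T_k+\sum_{j>2^{k/2}}2^{-j}T_{2j}\Big]\le2\varepsilon T_k .$$

Now let $n_k\le n<n_{k+1}$, so that $r_n\asymp4^{-\beta k}$. Taking $s=2^{k-2}$ in (6) gives

$$\rho_n\le C[4^{-\beta k}+n_kr_{n_k}/n]\le Cr_n .$$

For the reverse inequality, $s\le2^{k+2}$ gives $s^{-2\beta}\ge cr_n$. If $s>2^{k+2}$, then

$$\frac1{nQ(s)}\ge\frac{n_{k+1}r_{n_{k+1}}}{2\varepsilon n}\ge\frac{r_n}{2\varepsilon}.$$

Thus $\rho_n\asymp r_n$, and Theorem 2 finishes the proof. □

REMARK. One may alternate long stretches on which $r_n$ is constant with stretches on which $nr_n$ is constant. This produces a single family whose risk has order $n^{-2\beta/(2\beta+1)}$ along one subsequence and is at least $c/\log\log n$ along another. So the failure of (3) guarantees a polynomial rate only along a subsequence.

Next we evaluate (6) for rapidly decreasing coefficients.

**Theorem 5** *The following hold for large $n$, the hypotheses being understood for large $j$.*

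*(i) If $-\log\psi_j\asymp j^\kappa$ with $0<\kappa\le1$, then $R_n(\alpha)\asymp(\log n)^{-2\beta(1+1/\kappa)}$.*

*(ii) If $-\log\psi_j\asymp j^\kappa$ with $\kappa\ge1$, then $R_n(\alpha)\asymp(\log n)^{-4\beta/\kappa}$.*

*(iii) If $-\log\psi_j\asymp j\log j$, then $R_n(\alpha)\asymp(\log\log n/\log n)^{4\beta}$.*

PROOF. In each case (4) holds, and both $-\log w_j$ and $-\log W(j)$ have the order of $-\log\psi_j$.

In case (i) take $J=\lceil2s^{1/(1+\kappa)}\rceil$. By (12), $Q(s)\le W(J)+W(0)e^{-2s/J}$. Together with (13), this gives $-\log Q(s)\asymp s^{\kappa/(1+\kappa)}$ for large $s$.

In the other cases use (11), and (13) with $J=\lceil2\sqrt s\rceil$. We obtain $-\log Q(s)\asymp s^{\kappa/2}$ in case (ii) and $-\log Q(s)\asymp\sqrt s\log s$ in case (iii).

Let $s_n$ equal $(\log n)^{1+1/\kappa}$, $(\log n)^{2/\kappa}$ or $(\log n/\log\log n)^2$ in the respective cases. For suitable constants and large $n$, we have $Q(cs_n)\ge n^{-1/2}$ and $Q(Cs_n)\le1/n$. Since $Q$ is nonincreasing, $\rho_n\asymp s_n^{-2\beta}$, and Theorem 2 applies. □

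For coefficients of polynomial order, we can follow the risk from the endpoint into the interior.

**Theorem 6** *Suppose that $\psi_j\asymp j^{-\kappa}$ for $j\ge1$, where $\kappa$ is real. Let*

$$h_n=\begin{cases}n^{-1/(2\beta+1)},&\kappa<1,\\ (\log n/n)^{1/(2\beta+1)},&\kappa=1,\\ n^{-1/(2\beta+\kappa)},&\kappa>1.\end{cases}$$

*Then, uniformly in $n\ge2$ and $0\le\varepsilon\le\delta/2$,*

$$R_n(\alpha-\varepsilon)\asymp\Big[\frac{h_n+\varepsilon}{\log(2+\varepsilon/h_n)}\Big]^{2\beta}. \tag{22}$$

PROOF. Condition (4) holds. For $s\ge1$, let $\omega(s)$ equal $1/s$, $1/[s\log(1+s)]$ or $s^{-\kappa}$ in the three cases. Then $jw_j\asymp\omega(j)$ and $W(s)\asymp\omega(s)$. With $m_0=|\kappa|+3$, the function $s^{m_0-1}\omega(s)$ is increasing, so

$$\sum_{j\ge1}w_j\min\{1,(j/s)^{m_0}\}\le C\omega(s). \tag{23}$$

By (11), (12) and (23), $Q(s)\asymp\omega(s)$. Since $nh_n^{2\beta}\omega(1/h_n)\asymp1$, we get $\rho_n\asymp h_n^{2\beta}$. Theorem 2 now proves (22) for $\varepsilon\le c_0h_n$, with some $c_0>0$.

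Assume henceforth that $\varepsilon>c_0h_n$, and put

$$a=1-\varepsilon,\qquad N=n\varepsilon^{2\beta}\omega(1/\varepsilon).$$

The number $N$ lies between constant multiples of two positive powers of $\varepsilon/h_n$. Hence $N\ge c$ and $\log(2+N)\asymp\log(2+\varepsilon/h_n)$. We must show that

$$R_n(a)\asymp[\varepsilon/\log(2+N)]^{2\beta}. \tag{24}$$

We shall use $\varepsilon\le-\log a\le2\varepsilon$, which holds because $\varepsilon<\frac12$.

*Lower bound.* As in Loh (1992), we use a local perturbation with vanishing moments, but we let their number grow. For even $m\ge m_0$, put $p(y)=\cos[(m+1)\arcsin y]$ on $[-1,1]$ and $p=0$ elsewhere. Up to sign, $p(y)$ is $\sqrt{1-y^2}$ times the Chebyshev polynomial of the second kind of degree $m$. It is therefore orthogonal to all polynomials of degree less than $m$. Let

$$u(x)=p\big(4(x-a)/\varepsilon\big)\,\phi(a)/\phi(x),$$

with $u=0$ outside $|x-a|\le\varepsilon/4$.

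The function $\phi(a)/\phi(x)$ is increasing and convex. By (7) and (8), it is at most $C$ at $a+\varepsilon/2$. Its derivative is thus at most $C/\varepsilon$ on the support of $u$. It follows that

$$u(a)=1,\qquad|u|\le C,\qquad|u(x)-1|\le Cm|x-a|/\varepsilon .$$

The integral $\int x^jp(4(x-a)/\varepsilon)\,dx$ vanishes for $j<m$. For $j\ge m$, Taylor's formula bounds its absolute value by

$$\varepsilon\binom jm\Big(1-\frac{3\varepsilon}4\Big)^{j-m}\Big(\frac\varepsilon4\Big)^m\le\varepsilon\,2^{-m}\min\{(j\varepsilon)^m,\,e^{-j\varepsilon/4}\}.$$

The exponential bound comes from the binomial expansion of $[(1-3\varepsilon/4)+\varepsilon/2]^j$. By (8), $\Psi(j)\phi(a)\le C(1+j\varepsilon)^d$. Therefore

$$|\Delta_j(u)|/w_j\le C2^{-m}\min\{1,(j\varepsilon)^{m_0}\}.$$

Lemma 4 with $s=m/\varepsilon$, together with (23), gives

$$R_n(a)\ge c\,\varepsilon^{2\beta}\min\{m^{-2\beta},\,4^m/N\}.$$

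The least even $m\ge m_0$ with $4^m\ge N$ yields the lower bound in (24).

*Upper bound.* Let $J=\lceil1/\varepsilon\rceil$ and $b=a^J\in[e^{-3},e^{-1}]$. For odd $m$, define on $[0,1]$

$$S(y)=\Big[\frac{\sin(m\arcsin(y-b))}{m(y-b)}\Big]^4 .$$

The numerator is, up to sign, the odd Chebyshev polynomial of degree $m$ evaluated at $y-b$. So $S$ is a polynomial of degree $4m-4$, with coefficients at most $6^{4m}$ in absolute value. Also

$$0\le S(y)\le16(1+m|y-b|)^{-4},\qquad S(y)\ge(2/\pi)^4\quad\text{if }|y-b|\le1/m.$$

Set

$$k(x)=\frac{\phi(x)}{\phi(a)}\,(1+x+\dots+x^{J-1})\,x^JS(x^J).$$

Then $k(x)=\sum_jK(j)\psi_jx^j\phi(x)$, where $K$ is supported on $[J,4mJ]$. By (8), $|K(j)|\le C6^{4m}\Psi(J)/\psi_j$.

On $[a-c/(mJ),a]$ we have $k\ge cJ$, so $I=\int_{1-\delta}^1k(x)\,dx\ge c/m$. For $x=e^{-t}$ we have

$$\frac{\phi(x)}{\phi(a)}\le C(1+Jt)^d,\qquad|x^J-b|\ge\frac{cJ|x-a|}{1+J|x-a|},\qquad J|x-a|\le Jt+2 .$$

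The factor $x^J=e^{-Jt}$ absorbs the powers of $1+Jt$. Hence

$$0\le k(x)\le CJ(1+mJ|x-a|)^{-4},\qquad0\le x<1 .$$

The estimator $(nI)^{-1}\sum_iK(X_i)$ therefore has absolute bias at most

$$I^{-1}\Big[M\int_{1-\delta}^1k(x)|x-a|^\beta dx+\sup_{x<1-\delta}k(x)\Big]\le C(\varepsilon/m)^\beta .$$

By (10) and $\psi_j\ge jw_j\Psi(J)$ for $j\ge J$, its variance is at most

$$\frac{Cm^26^{8m}}n\sum_{J\le j\le4mJ}\frac1{j^2w_j}\le\frac{C_1^m}{n\,\omega(1/\varepsilon)}=\varepsilon^{2\beta}\frac{C_1^m}N$$

for a constant $C_1\ge2$. Take the largest odd $m$ with $C_1^{m-1}\le\sqrt{1+N}$. Then $m\asymp\log(2+N)$, and $C_1^m/N\le Cm^{-2}$ because $N\ge c$. This proves (24). □

REMARK. Examples 2, 3 and 4 are the cases $\kappa=1-\nu$, $1$ and $3/2$ of Theorem 6. The other assertions in the examples follow from Theorem 5.

REMARK. For fixed $\varepsilon>0$, (22) reduces to the rate $(\log n)^{-2\beta}$ of Zhang (1995). For points $\alpha-\varepsilon_n$ with $0\le\varepsilon_n\le\delta/2$, it shows that Loh's exclusion of polynomial rates remains valid in these families exactly when $\varepsilon_n=n^{-o(1)}$.

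REMARK. We have not treated smoothness $\beta>1$ or exact constants. For families that violate (4), we have proved Theorem 3 but no formula for the rate.

## 5 Appendix

PROOF OF LEMMA 1. Keeping only the terms with $j\le1/t$ gives $Z(t)\ge\Psi(1/t)/e$. The identity $Z(t)=\int_0^\infty e^{-v}\Psi(v/t)\,dv$ and (7) give the upper bound for $Z$. The last part of (8) follows from the first part and (7).

Integrating that last bound gives the integral estimate in (9). The estimate of the supremum holds because $v^{1+b}(1+v)^de^{-v}$ is bounded for $v>0$. Since $Z$ decreases, integration over $[1/y,2/y]$ gives

$$F_0(y)\ge\frac{e^{-2}}{yZ(1/y)}\ge\frac c{y\Psi(y)}.$$

For (10), note that

$$\sum_{y<j\le2y}w_j\le\frac{\Psi(2y)}{y\Psi(y)}\le\frac Dy,$$

and sum over dyadic intervals. The bounds for $p_j=\psi_jF_0(j+1)$ follow from (9) and (4). Since $G$ has mass one, (2) implies $g(a)\le1/\delta+M$, and so $g\le1/\delta+2M$ on $[1-\delta,1]$. Thus

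$$P_G(X=j)\le\psi_j\Big[CF_0(j)+\sup_{t\ge t_0}\frac{e^{-jt}}{Z(t)}\Big]\le Cw_j .$$

□

PROOF OF LEMMA 2. We use $(1-v)/(1+v)\ge e^{-4v}$ for $0\le v\le\frac12$. If $|\Lambda|\le s$ and $j>2s$, this gives $B_\Lambda(j)\ge e^{-2}$, which proves the lower bound in (11). The list $1,2,\dots,\lfloor\sqrt s\rfloor$ proves the upper bound.

For the list of $\lfloor s\rfloor$ ones, $B_\Lambda(j)^2\le e^{-4\lfloor s\rfloor/j}\le e^{-2s/j}$. By (10),

$$\sum_jw_je^{-2s/j}=\int_0^\infty e^{-v}W(2s/v)\,dv\le D/s .$$

This proves (12).

For (13), let $|\Lambda|\le s$ and $J\le j\le2J$. The factors with $\lambda\le J/2$ have product at least $e^{-4s/J}$. At most $2s/J\le J$ factors remain. Those with $\lambda>4J$ have modulus at least $1/3$.

Suppose that $l\ge1$ members of $\Lambda$ lie in $(J/2,4J]$, and let $P$ be the monic polynomial with these zeros. Its $l$th difference with step $b=\lfloor J/l\rfloor\ge J/(2l)$ equals $l!\,b^l$. Hence some integer $j\in[J,2J]$ satisfies

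$$|P(j)|\ge2^{-l}\,l!\,b^l\ge[J/(4e)]^l .$$

The corresponding denominators $j+\lambda$ are at most $6J$. At this $j$, or at any $j\in[J,2J]$ if $l=0$,

$$|B_\Lambda(j)|\ge e^{-4s/J}(24e)^{-2s/J}\ge e^{-13s/J}.$$

This proves (13). □

PROOF OF LEMMA 3. We use the factorization theorem of F. Riesz [Rudin (1987), Theorem 17.9]. A function that is analytic and bounded by $1$ on the unit disc, and is not identically zero, is the Blaschke product of its zeros times a zero-free analytic function bounded by $1$.

Apply this to $\zeta\mapsto H(1-\zeta)$. Call the zeros $\zeta_i$ and the zero-free factor $H_1$. Both $\prod_i|\zeta_i|$ and $|H_1(0)|$ are at least $e^{-L}$. Hence the numbers $\ell_i=1-|\zeta_i|$ have sum at most $L$. Harnack's inequality for the nonnegative harmonic function $-\log|H_1|$ gives $|H_1(1-x)|\ge e^{-2L/x}$.

For $\zeta=1-x\in[0,1)$, the identity

$$1-\Big|\frac{\zeta-\zeta_i}{1-\bar\zeta_i\zeta}\Big|^2=\frac{(1-\zeta^2)(1-|\zeta_i|^2)}{|1-\bar\zeta_i\zeta|^2}$$

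shows that replacing $\zeta_i$ by $|\zeta_i|$ cannot increase the modulus of its Blaschke factor. That modulus is therefore at least

$$\frac{|x-\ell_i|}{x+\ell_i-x\ell_i}\ge\frac{|x-\ell_i|}{x+\ell_i}.$$

Multiplying these bounds proves the lemma. □

PROOF OF LEMMA 4. Let $G_\theta$ have density $\frac12+\theta u$ on $(0,1]$ and an atom of mass $\frac12-\theta\int_0^1u$ at $0$. Take

$$\theta=c_1\min\{s^{-\beta},(nV)^{-1/2}\}.$$

On $[1-\delta,1]$ we have $|u(x)-u(a)|\le2A(s|x-a|)^\beta$. So for small $c_1$, both $G_0$ and $G_\theta$ belong to $\mathcal G(a)$. Their densities at $a$ differ by at least $\theta/2$.

Under $G_0$, cell $j\ge1$ has probability $p_j/2$, and cell $0$ has probability at least $\frac12$. Passing to $G_\theta$ changes these probabilities by $\theta\Delta_j(u)$ and $-\theta\sum_{j\ge1}\Delta_j(u)$ respectively. By the Cauchy–Schwarz inequality and (10), the $\chi^2$ divergence for one observation is at most

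$$4\theta^2\sum_{j\ge1}\Delta_j(u)^2/p_j\le C\theta^2V\le\frac1{2n},$$

provided $c_1$ is small. For $n$ observations it is at most $e^{1/2}-1<1$, so the total variation distance is at most $\frac12$.

Finally, $(T-g_0)^2+(T-g_1)^2\ge(g_0-g_1)^2/2$ for all real $T,g_0,g_1$. Summing this against the minimum of the two sample laws gives $R_n(a)\ge\theta^2/32$. □

PROOF OF LEMMA 5. Denote the transform by $\hat f$. Since $z\hat f(z)\to1$ as $z\to\infty$, we have $f(0)=1$. On $|z|\ge4$, including infinity, $z\hat f(z)$ is analytic, and

$$|z\hat f(z)|\le\frac43\prod_i\frac{1+b_i/4}{1-b_i/4}\le\frac43e^2 .$$

Cauchy's estimates give $z\hat f(z)=1+\gamma/z+O(|z|^{-2})$ for $|z|\ge8$, where $|\gamma|$ and the implied constant are bounded by absolute constants. Also $|\hat f|\le1$ on the imaginary axis. On that axis, therefore,

$$\Big|\hat f(z)-\frac1{z+1}-\frac{\gamma+1}{(z+1)^2}\Big|\le\frac C{(1+|z|)^3}$$

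with $C$ absolute. By Fourier inversion, $f(t)-e^{-t}-(\gamma+1)te^{-t}$ and its derivative are bounded on $[0,\infty)$ by an absolute constant. The same is then true of $f$ and $f'$. □
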